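# Secure state estimation for networks of incrementally stable nonlinear systems: an exact graph condition and a single observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of incrementally input-to-state stable nonlinear subsystems whose interconnection signals are measured by $N$ sensors. A fixed but unknown set of at most $M$ sensors is corrupted by possibly unbounded signals. We show that the state can be reconstructed for every such network with a given graph if and only if each directed cycle of the graph contains more than $2M$ sensors. A similar exact condition holds for any prescribed set of subsystems, and both are checked by shortest-path computations. Under the cycle condition no bank of observers is needed, however large the loop gains are: one copy of the plant and $M$ scalar filters per subsystem give an error bound that is independent of the attack. For Lur'e networks with a diagonal Hurwitz linear part and monotone Lipschitz nonlinearities that meet the cycle condition, a second observer of polynomial order has the smallest worst-case noise gain over a class specified by a gain bound. The results are applied to a linearized line feeder with $N\ge 4M$ customers.

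## I. Introduction

Control systems increasingly receive their measurements over communication networks, where an intruder can replace some readings by signals of its own choice. Secure state estimation asks for the state of the plant when $M$ of its $N$ sensors have been taken over in this way and it is not known which.

For linear systems, the initial state can be recovered exactly when observability survives the removal of any $2M$ sensors [1], [2]. Checking this property is coNP-complete and recovering the state is NP-hard [3]. Polynomial algorithms are known when every mode is seen by $2M+1$ sensors individually, so that it can be put to a vote [3], [4].

For nonlinear systems, Chong, Sandberg and Hespanha [5] run $\binom{N}{M}+\binom{N}{2M}$ observers and select a consistent estimate; see also [6] and the recent sampled-data design [7]. They obtain only a sufficient condition, and they leave open how to reduce the computing time and the number of observers. For uniformly observable systems, [8] uses one observer per sensor followed by a search over sensor subsets, which [9] confines to local groups. Medians are used for inverter networks in [10], and proximal observers for discrete-time systems in [11].

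In this paper, we settle both necessity and complexity for nonlinear networks that are specified by their graph. The starting point is a feature of the model in [5]: the measured signals are the ones that are fed back into the dynamics. Each sensor is therefore a point at which feedback loops can be opened. We assume that the subsystems are incrementally input-to-state stable (ISS), and impose no condition on the loop gains.

Section IV shows that all such networks with a given graph admit secure estimation if and only if every cycle contains more than $2M$ sensors. It also determines which subsystems can still be estimated when this fails. Necessity is meant in this structural sense, since a particular network may need fewer sensors.

The algorithm is presented in Section V. It is one copy of the plant with a saturated output injection, whose saturation levels are generated by $M$ scalar filters per subsystem. It is decentralized and involves no search, switching or optimization. To our knowledge, it is the first observer of polynomial complexity that reaches the structural attack threshold on every graph. Section VI treats a Lur'e class from [5] and finds its optimal noise gain, and Section VII returns to the power distribution network of [5]. The proofs are collected in the appendix.

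Several ingredients come from elsewhere. For $M=0$ the cycle condition is a version of the feedback vertex set theorem of Fiedler et al. [12]. The fixed points of a finite network are known to form a code whose distance is at least the girth [13], [14], which explains the number $2M$ but does not supply an observer. Our sensor update is modelled on the majority counter of Boyer and Moore [15]. Dynamically saturated injections appear in [16], scalar filters that bound a norm in [17], and interval observers in [18].

## II. Preliminaries

- $\mathbb N_{[i,j]}:=\{i,\dots,j\}$, $\#(\mathcal I)$ is the cardinality of $\mathcal I$, and $|\cdot|$ is the infinity norm. We write $(r)_+:=\max\{r,0\}$. A maximum over the empty set is $0$.
- $\mathrm{sat}_\rho$ clips each component to $[-\rho,\rho]$, and $\mathrm{sat}_\infty$ is the identity. The componentwise median is denoted by $\mathrm{med}$.
- $B^+$ and $B^-$ are the entrywise positive and negative parts of a matrix, so that $B=B^+-B^-$.
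- $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes. Class $\mathcal K_\infty$ functions are extended to $\mathbb R$ as odd functions.
- In a directed graph, $\mathcal P(v)$ is the set of parents of $v$. A *walk ending at* $v_0$ is a sequence $v_0,\dots,v_p$ with $v_{l+1}\in\mathcal P(v_l)$. It is a *path* if its vertices are distinct. A path is a *lasso* if it contains a parent of $v_p$, and a *cycle* if $v_0\in\mathcal P(v_p)$. Thus a lasso is a cycle together with a possibly trivial path from that cycle to $v_0$.
- The vertices of a walk, counted with multiplicity, split into one path and some cycles. Those of a closed walk split into cycles.

## III. Problem statement

Let $\mathcal G$ be a directed graph without self-loops. Its vertices form a set $\mathcal X$ of $n$ subsystems and a set $\mathcal S$ of $N$ sensors. Every cycle is required to contain a subsystem, which rules out algebraic loops. Vertex $v$ carries a vector signal $s_v$, written $x_k$ for $k\in\mathcal X$ and $z_i$ for $i\in\mathcal S$. With $u_v:=(s_{v'})_{v'\in\mathcal P(v)}$, the network is

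$$
\dot x_k=f_k(x_k,u_k,w),\qquad z_i=h_i(u_i,w),\qquad y_i=z_i+a_i. \tag{1}
$$

Here $x=(x_k)_{k\in\mathcal X}\in\mathbb R^{n_x}$ is the state, $w$ is a known input, and $f_k$, $h_i$ are locally Lipschitz. The signals $w$ and $a$ are measurable and locally bounded, and no bound on $a$ is known. Several sensors on one signal are represented in series, with $h_i$ the identity.

As in [5], the attacked set is constant. We write $a\in\mathcal N_{\mathcal I}$ if $a_i\equiv0$ for all $i\notin\mathcal I$. Our error bounds also allow nonzero $a_i$ outside $\mathcal I$, which then represent noise.

**Assumption 1.** There exist $\lambda>0$ and $\alpha,\bar\alpha,\gamma\in\mathcal K_\infty$ with the following properties.

(i) For each sensor, $|h_i(u,w)-h_i(\bar u,w)|\le\gamma(|u-\bar u|)$ for all $u,\bar u,w$.

(ii) For each subsystem, any two solutions with the same $w$ and with locally bounded measurable inputs $u,\bar u$ satisfy, while both exist,

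$$
|x_k(t)-\bar x_k(t)|\le\alpha\Big(\bar\alpha(|x_k(0)-\bar x_k(0)|)e^{-\lambda t}+\mathcal F[\gamma(|u-\bar u|)](t)\Big), \tag{2}
$$

where $\mathcal F[g](t):=\int_0^t\lambda e^{-\lambda(t-s)}g(s)\,ds$. □

Estimate (2) is the form of incremental ISS [19] used throughout. It follows from a Lyapunov function with $\alpha^{-1}(|x_k-\bar x_k|)\le V\le\bar\alpha(|x_k-\bar x_k|)$ and $\dot V\le-\lambda V+\lambda\gamma(|u-\bar u|)$. It concerns each subsystem in isolation, so the network itself may be unstable or multistable.

**Definition 1.** A set $\mathcal T\subseteq\mathcal X$ is **structurally detectable under $M$ attacks** if every network (1) with graph $\mathcal G$ that satisfies Assumption 1 has an estimator with the following property. For every solution defined for all $t\ge0$ and every $a\in\mathcal N_{\mathcal I}$ with $\#(\mathcal I)\le M$, we have $\hat x_k(t)-x_k(t)\to0$ for all $k\in\mathcal T$. An estimator is an arbitrary map from $(w,y)$ to $(\hat x_k)_{k\in\mathcal T}$. □

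The estimator in this definition knows the model and may use unlimited memory and time.

## IV. A necessary and sufficient condition for structural detectability under $M$ attacks

**Theorem 1.** For any integer $M\ge0$ and any $\mathcal T\subseteq\mathcal X$, the following are equivalent.

(i) $\mathcal T$ is structurally detectable under $M$ attacks.

(ii) Every lasso ending in $\mathcal T$ contains more than $2M$ sensors.

(iii) Every network (1) with graph $\mathcal G$ that satisfies Assumption 1 has an observer of order at most $(2M+1)(n_x+Mn)$, and functions $\beta\in\mathcal{KL}$, $\chi\in\mathcal K_\infty$, such that

$$
|x_k(t)-\hat x_k(t)|\le\beta(|x(0)-\hat x(0)|,t)+\chi\Big(\sup_{s\in[0,t]}\max_{i\notin\mathcal I}|a_i(s)|\Big). \tag{3}
$$

This holds for all $k\in\mathcal T$, all $x(0)$, $\hat x(0)$, $w$, $a$, all $\mathcal I\subseteq\mathcal S$ with $\#(\mathcal I)\le M$, and all $t$ for which the solution of (1) exists.

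For $\mathcal T=\mathcal X$, condition (ii) holds if and only if every cycle contains more than $2M$ sensors. □

Condition (ii) can be checked in polynomial time. Let $g(v)$ be the least number of sensors on a cycle through $v$. Let $\ell(v,k)$ be the least number of sensors other than $v$ on a path from $v$ to $k$. Both are shortest-path quantities, and the least number of sensors on a lasso ending at $k$ is $\min_v(g(v)+\ell(v,k))$.

The theorem cannot be obtained by a vote among $2M+1$ observers with disjoint sensor sets. To see this, take a graph of subsystems and place $m_k$ sensors in series on the state of subsystem $k$. The cycle condition reads $\sum_{k\in\mathcal C}m_k\ge2M+1$ for every cycle $\mathcal C$. Let $\nu$ be the least number of subsystems that meet all cycles, and let $\nu^*$ be the value of its linear programming relaxation. Rounding up a scaled optimal solution shows that the least number of sensors lies between $(2M+1)\nu^*$ and $(2M+1)\nu^*+n$.

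In a vote, each sensor set must meet all cycles, by the case $M=0$. This takes $(2M+1)\nu$ sensors. For the complete graph, $\nu=n-1$ and $\nu^*=n/2$, and the ratio $\nu/\nu^*$ is unbounded in general [20].

## V. Algorithm

Each vertex $v$ sends to its children an estimate $\hat s_v$ and $M$ radii $0\le r_{v,1}\le\dots\le r_{v,M}$. From the messages of its parents it forms

$$
\hat u_v:=(\hat s_{v'})_{v'\in\mathcal P(v)},\qquad R_{v,j}:=\max_{v'\in\mathcal P(v)}r_{v',j}.
$$

A **subsystem** runs its own model and passes each radius through its ISS estimate. For $j\in\mathbb N_{[1,M]}$,

$$
\begin{aligned}
\dot{\hat x}_k&=f_k(\hat x_k,\hat u_k,w),\\
\dot\xi_{k,j}&=-\lambda\xi_{k,j}+\lambda\gamma(2R_{k,j}),\qquad \xi_{k,j}(0)=0,\\
r_{k,j}&=\alpha\big(2\max_{l\le j}|\xi_{k,l}|\big).
\end{aligned}\tag{4}
$$

A **sensor** forms the prediction $p_i:=h_i(\hat u_i,w)$ and the radii $\rho_{i,j}:=\gamma(2R_{i,j})$, with $\rho_{i,0}:=0$ and $\rho_{i,M+1}:=\infty$. With $d_i:=|y_i-p_i|$ and $m_i:=\min\{d_i,\rho_{i,1}\}$, it sends

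$$
\begin{aligned}
\hat z_i&=p_i+\mathrm{sat}_{\rho_{i,1}}(y_i-p_i),\\
r_{i,j}&=\max\big\{\rho_{i,j-1}+m_i,\ \min\{d_i,\rho_{i,j+1}\}-m_i\big\}.
\end{aligned}\tag{5}
$$

The number of vanishing radii acts as a counter of confidence. A measurement that agrees with the prediction gives $r_{i,j}=\rho_{i,j-1}$, which raises the counter by one, up to $M$. A measurement that disagrees cannot move the estimate while the counter is positive, and it lowers the counter by only one. A vertex with several parents inherits the smallest of their counters. In this way a majority vote is carried out along all walks of the graph at once.

Call $\mathcal I\subseteq\mathcal S$ **admissible** if

- on every cycle, the sensors in $\mathcal I$ are fewer than the other sensors, and
- on every path, the sensors in $\mathcal I$ outnumber the other sensors by at most $M$.

If every cycle contains more than $2M$ sensors, then every set of at most $M$ sensors is admissible.

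**Theorem 2.** Consider network (1) under Assumption 1 and the observer (4), (5), which has order $n_x+Mn$. There exist $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, for every admissible $\mathcal I$ and all $x(0)$, $\hat x(0)$, $w$, $a$, every maximal solution of the observer exists as long as that of (1) and satisfies (3) for all $k\in\mathcal X$. □

Apart from the plant model and the saturated residuals, one evaluation of the observer costs $O(M+1)$ scalar operations and evaluations of $\alpha,\gamma$ per vertex and arc. Admissible sets can also be much larger than $M$. On a single loop with an odd number $N$ of sensors, the choice $M=1$ tolerates any $(N-1)/2$ attacked sensors of which no two are consecutive.

The observer for Theorem 1(iii) is an **unrolled** version of (4), (5). It uses copies $(v,q)$ of the vertices in layers $q\in\mathbb N_{[1,2M+1]}$, connected as follows.

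- A subsystem copy $(k,q)$ applies (4) to the copies of its parents in layer $q$, starting from $\hat x_k(0)$.
- A sensor copy $(i,q)$ with $q\ge2$ applies (5) to the copies of its parents in layer $q-1$. The copy $(i,1)$ has no parents and sends $\hat z_i=y_i$.
- Layer $q$ keeps only the first $\mu_q:=\min\{q-1,M\}$ radii. The others are taken to be $\infty$, so that $(i,q)$ uses $\rho_{i,j}=\infty$ for $j>\mu_{q-1}$.

The estimates are those of the copies $(k,2M+1)$ with $k\in\mathcal T$. Only these copies and their ancestors are built, so no model is needed for the rest of the network.

## VI. Case study: A class of Lur'e networks

We now ask how much noise amplification is unavoidable. Consider the class of [5, Section VI] with scalar outputs, a diagonal Hurwitz matrix $A$ and monotone nonlinearities:

$$
\dot x=Ax+\phi(z),\qquad z=Hx+w,\qquad y=z+a. \tag{6}
$$

Here $A=-\mathrm{diag}(1/\tau_1,\dots,1/\tau_N)$ with $\tau_i>0$, and $\phi(z)=(\phi_i(z_i))_i$, where the difference quotients of $\phi_i$ lie in $[0,\bar d_i]$.

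The graph of a matrix $Q$ has an arc from $l$ to $i$ when $Q_{il}\neq0$, and a nonzero diagonal entry counts as a cycle of length one. Put $\|Q\|_*:=\max_i\sum_l|Q_{il}|\tau_l\bar d_l$. We split $H=B+C$, where $B$ is a strong coupling without short cycles and $C$ is a weak coupling that may be full.

For this class the radii can be replaced by sorted lists. Set $\zeta^{1,1}:=y$. For $q\in\mathbb N_{[1,2M]}$, let

$$
\begin{aligned}
\dot\eta^{q,j}&=A\eta^{q,j}+\phi(\zeta^{q,j}),\quad\eta^{q,j}(0)=\hat x(0), && j\in\mathbb N_{[1,q]},\\
p^{q,j}&=B^+\eta^{q,j}-B^-\eta^{q,q+1-j}+C\hat x+w, && j\in\mathbb N_{[1,q]},\\
\zeta^{q+1,j}&=\mathrm{med}(p^{q,j-1},\,y,\,p^{q,j}), && j\in\mathbb N_{[1,q+1]},
\end{aligned}\tag{7}
$$

with $p^{q,0}:=-\infty$ and $p^{q,q+1}:=+\infty$. The estimates are given by

$$
\hat z=\zeta^{2M+1,M+1},\qquad\dot{\hat x}=A\hat x+\phi(\hat z). \tag{8}
$$

This observer has order $N(2M^2+M+1)$ and no gain to be tuned.

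**Proposition 1.** Let $L\ge1$.

(i) Suppose that the graph of $B$ has no cycle of length at most $2M$, that $\|B\|_*\le L$, and that $\kappa:=\|C\|_*\sum_{q=0}^{2M-1}L^q<1$. Let $\#(\mathcal I)\le M$ and $\delta:=\limsup_{t\to\infty}\max_{i\notin\mathcal I}|a_i(t)|<\infty$. Then (7), (8) achieve

$$
\limsup_{t\to\infty}|\hat z(t)-z(t)|\le\frac{L^{2M}\delta}{1-\kappa}, \tag{9}
$$

and $\limsup_{t\to\infty}|\hat x_i(t)-x_i(t)|$ is at most $\tau_i\bar d_i$ times this bound.

(ii) Fix $\delta>0$ and a graph on $N$ vertices that has a cycle, but none of length at most $2M$. There is a system (6), with $H$ supported on this graph and $\|H\|_*\le L$, for which the following holds. Every estimator has $\limsup_{t\to\infty}|\hat z(t)-z(t)|\ge L^{2M}\delta$ for some solution and some $a$ with $|a_i|\le\delta$ outside a set of $M$ sensors. □

For $C=0$ the two bounds coincide. No estimator, including a combinatorial bank, has a smaller worst-case noise gain over this class.

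## VII. Application: Secure monitoring of a power distribution network

In [5, Section VII], a line feeder with $N$ droop-controlled inverters is written in the form (6) by means of the linearized power flow equations. The state $x_i$ is the reactive power generated by customer $i$. The output is $z_i=\bar v^2-v_i^2$, where $v_i$ is the customer's voltage and $\bar v$ is the reference. The matrix $H$ has entries

$$
H_{il}=-(b_1+\dots+b_{\min\{i,l\}})\quad(i\ne l),\qquad H_{ii}=-(b_1+\dots+b_i)-c_i, \tag{10}
$$

where $b_i$ and $c_i$ are twice the reactances of the line segments and of the customer connections. The guarantee in [5] requires a feasible matrix inequality for every set of at least $N-2M$ sensors.

Since $H$ is full, the cycle condition fails in these coordinates. However, the voltage at a customer is determined by the signals of the two preceding customers. This gives another description of the feeder, to which the lasso condition applies.

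**Proposition 2.** Consider (6), (10) with $b_i>0$, $c_i\ge0$, arbitrary $\tau_i>0$ and arbitrary nondecreasing, globally Lipschitz $\phi_i$. If $M\ge1$ and $N\ge4M$, there is an observer of order at most $3N(M+1)(2M+1)$ that satisfies (3) for every component of $x$ and every $\mathcal I$ with $\#(\mathcal I)\le M$. The estimates $\hat v_i^2:=\bar v^2-H_i\hat x-w_i$ satisfy a bound of the same form. □

No feasibility test is involved. We do not claim that the number $4M$ or the resulting noise gain is optimal for the feeder.

## VIII. Conclusions and future work

For networks of incrementally ISS subsystems, structural detectability under sensor attacks is decided by counting sensors on cycles and lassos. Whenever it holds, an explicit observer of polynomial order achieves it. For the whole state, one copy of the plant with $M$ scalar filters per subsystem is enough.

The graph condition takes no advantage of short loops that happen to be contracting, and Proposition 1 admits them only when they are weak. Whether an efficient observer can reach the exact threshold when the loop gains are also prescribed remains open.

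## Appendix

### A. Local estimates

We treat the observer (4), (5) and its unrolled version together. In this subsection, a vertex may also be any copy other than a first-layer sensor. It receives $\mu'$ finite radii and sends $\mu$ of them. For subsystems $\mu=\mu'$, and for sensors $\mu'\le\mu\le\mu'+1$.

There are no algebraic loops, so the right-hand side of the observer is continuous in the state, and measurable and locally bounded in time. Carathéodory solutions therefore exist locally. The radii in (4) are nonnegative and ordered by construction, and (5) preserves these properties. Hence the signals $\xi_{k,j}=\mathcal F[\gamma(2R_{k,j})]$ are also nonnegative and ordered, and $r_{k,j}=\alpha(2\xi_{k,j})$.

Extend the radii to all integer indices by $r_{v,0}:=0$, $r_{v,j}:=\infty$ for $j>\mu$, and $r_{v,-j}:=-r_{v,j}$. Extend $R$, $\rho$ and $\xi$ in the same way, with $\mu'$ in place of $\mu$. Define

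$$
D_{v,\sigma}:=\big(|\hat s_v-s_v|+r_{v,\sigma}\big)_+,\qquad\Delta_{v,\sigma}:=\max_{v'\in\mathcal P(v)}D_{v',\sigma}.
$$

Thus $D_{v,0}$ is the estimation error, and $D_{v,\sigma}=0$ for $\sigma<-\mu$.

**Lemma 1.** Let $\sigma\le\mu$. A subsystem $k$ satisfies

$$
D_{k,\sigma}\le2\alpha\Big(2\bar\alpha(|x_k(0)-\hat x_k(0)|)e^{-\lambda t}+4\mathcal F[\gamma(4\Delta_{k,\sigma})]\Big). \tag{11}
$$

A sensor $i$ satisfies

$$
D_{i,\sigma}\le4\gamma(4\Delta_{i,\sigma-1})+3|a_i|, \tag{12}
$$

and, if $\sigma+1\le\mu'$, it also satisfies

$$
D_{i,\sigma}\le6\gamma(4\Delta_{i,\sigma+1}). \tag{13}
$$

*Proof.* We may assume $\sigma\ge-\mu$. For $\psi\in\mathcal K_\infty$, $e\ge0$ and $r\in\mathbb R$, we have

$$
\psi(e)+\psi(2r)\le2\psi\big(2(e+r)_+\big). \tag{14}
$$

This is clear for $r\ge0$. For $r<0$, it follows from $e\le|r|+(e+r)_+$, which gives $\psi(e)\le\psi(2|r|)+\psi(2(e+r)_+)$.

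Next, for $|l|\le\mu'$,

$$
\big(|\hat u_v-u_v|+R_{v,l}\big)_+\le2\Delta_{v,l}.
$$

For $l\ge0$, each of the two summands is at most $\Delta_{v,l}$. For $l<0$, use the fact that a difference of maxima is at most the maximum of the differences. Together with (14), this yields

$$
\gamma(|\hat u_v-u_v|)+\gamma(2R_{v,l})\le2\gamma(4\Delta_{v,l}). \tag{15}
$$

*Subsystems.* By (2), $|\hat x_k-x_k|\le\alpha(b)$, where

$$
b:=\bar\alpha(|x_k(0)-\hat x_k(0)|)e^{-\lambda t}+\mathcal F[\gamma(|\hat u_k-u_k|)].
$$

By (14), $D_{k,\sigma}\le2\alpha(2(b+\xi_{k,\sigma})_+)$. Since $\xi_{k,\sigma}=\mathcal F[\gamma(2R_{k,\sigma})]$, applying $\mathcal F$ to (15) gives (11).

*Sensors.* We drop the index $i$ and put $e:=|p-z|$, $e':=|\hat z-z|$ and $E_l:=(e+\rho_l)_+$. Assumption 1(i) and (15) give $E_l\le2\gamma(4\Delta_l)$ for $|l|\le\mu'$, while $E_l=0$ for $l<-\mu'$. It therefore suffices to show

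$$
D_\sigma\le2E_{\sigma-1}+3|a|,\qquad D_\sigma\le3E_{\sigma+1}.
$$

From (5), $|\hat z-p|=m$ and $|y-\hat z|=d-m$. Hence

$$
d\le e+|a|,\qquad e'\le d-m+|a|,\qquad e'\le e+m.
$$

Consider the first inequality. If $\sigma=-j\le0$, then $r_j\ge\min\{d,\rho_{j+1}\}-m$, with equality for $j=0$. So

$$
e'-r_j\le(d-\rho_{j+1})_++|a|\le E_{-j-1}+2|a|.
$$

If $\sigma=j\ge1$, then $r_j\le\max\{\rho_{j-1}+m,\,d-m\}$. So

$$
e'+r_j\le\max\{d+\rho_{j-1},\,2d\}+|a|\le2E_{j-1}+3|a|.
$$

Consider the second inequality. If $\sigma=-j\le-1$, then $r_j\ge\rho_{j-1}+m$ gives $e'-r_j\le e-\rho_{j-1}\le E_{-j+1}$. If $\sigma=0$, then $e'\le e+\rho_1=E_1$. If $\sigma=j\ge1$, then $m\le\rho_1\le\rho_{j+1}$ gives

$$
e'+r_j\le e+\max\{\rho_{j-1}+2m,\,\rho_{j+1}\}\le3E_{j+1}.\qquad\blacksquare
$$

Now fix $\mathcal I$. Call a nonnegative signal *small* if it is bounded by the right-hand side of (3), for some $\beta,\chi$ that do not depend on $w$, $a$, the initial conditions or the solution. Sums, maxima and $\mathcal K_\infty$ functions of small signals are small. If $g$ is small, so is $\mathcal F[g]$: splitting the integral at $t/2$ replaces $\beta(r,t)$ by $\beta(r,0)e^{-\lambda t/2}+\beta(r,t/2)$.

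Let $\varepsilon(v):=1$ for sensors in $\mathcal I$, $\varepsilon(v):=-1$ for the other sensors, and $\varepsilon(v):=0$ for subsystems. The *excess* of a walk is the sum of $\varepsilon$ over its vertices. If $\sigma\ge-\mu$, we say that the pair $(v,\sigma)$ *calls* the pairs $(v',\sigma+\varepsilon(v))$ with $v'\in\mathcal P(v)$. If $\sigma<-\mu$, it calls nothing. Lemma 1 gives the following rule.

> **(R)** If $\sigma\le\mu$, $\sigma+\varepsilon(v)\le\mu'$, and $D$ is small at every pair called by $(v,\sigma)$, then $D_{v,\sigma}$ is small.

### B. Proof of Theorem 1

**(iii) implies (i).** For $a\in\mathcal N_{\mathcal I}$, the last term of (3) vanishes.

**(i) implies (ii).** Suppose that a lasso $\mathcal L$ ending at $k\in\mathcal T$ has at most $2M$ sensors. For each $v\in\mathcal L$, choose a parent $\pi(v)\in\mathcal L$. Take all signals to be scalar and put

$$
g_v(u_v):=\sum_{v'\in\mathcal P(v)}\big(s_{v'}-\mathrm{sat}_2(s_{v'})\big)+
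\begin{cases}\mathrm{sat}_1(2s_{\pi(v)}),&v\in\mathcal L,\\0,&v\notin\mathcal L.\end{cases}
$$

Let $f_v:=-x_v+g_v$ for subsystems and $h_v:=g_v$ for sensors. Every arc of $\mathcal G$ is present, and Assumption 1 holds with linear gains. The network has two equilibria: all signals on $\mathcal L$ equal $+1$ in the first and $-1$ in the second, and all other signals vanish.

Split the sensors of $\mathcal L$ into sets $\mathcal I_a,\mathcal I_b$ of at most $M$ elements each. Let $y_i=-1$ on $\mathcal I_a$, $y_i=1$ on $\mathcal I_b$, and $y_i=0$ elsewhere. The first equilibrium produces this output under an attack on $\mathcal I_a$, and the second under an attack on $\mathcal I_b$. No estimate of $x_k$ converges to both $1$ and $-1$.

**(ii) implies (iii).** We use the unrolled observer, which has the stated order. Take a walk of copies ending at $(k,2M+1)$ with $k\in\mathcal T$. Let $v_0=k,v_1,\dots$ be the underlying vertices of $\mathcal G$.

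These vertices are distinct. Otherwise, let $v_p$ be the first repetition, so that $v_0,\dots,v_{p-1}$ is a lasso. Each of its sensors lowers the layer by one, so it has at most $2M$ sensors. This contradicts (ii).

The copies that are built therefore form an acyclic graph. By (2) and induction along this graph, their states exist as long as the solution of (1) does.

Fix $\mathcal I$ with $\#(\mathcal I)\le M$ and follow calls from $((k,2M+1),0)$. On reaching $((v,q),\sigma)$, we have passed $2M+1-q$ distinct sensors. Let $c\le M$ of them belong to $\mathcal I$. Then

$$
\sigma=2c-(2M+1-q)\le\min\{q-1,c\}\le\mu_q.
$$

If $v\in\mathcal I$, then $c\le M-1$, and so $\sigma+1\le\min\{q-2,M\}$. The inequalities in (R) thus hold at every pair reached, apart from the first-layer sensors, to which (R) does not apply.

At a first-layer sensor outside $\mathcal I$, we have $\sigma\le0$ and hence $D\le|a_v|$. At one in $\mathcal I$, we have $\sigma\le-2$ and hence $D=0$. Both are small. Induction with (R) shows that $D_{(k,2M+1),0}$ is small, which is (3). There are finitely many $k$ and $\mathcal I$, so common functions $\beta,\chi$ can be chosen.

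Finally, every lasso contains a cycle, and every cycle is a lasso ending at one of its subsystems. This proves the last assertion. ∎

### C. Proof of Theorem 2

Here $\mu=\mu'=M$. Let $\mathcal I$ be admissible. Cycles have negative excess and paths have excess at most $M$. Hence every walk has excess at most $M$, and every closed walk has negative excess.

Follow calls from $(k,0)$ along a walk $v_0=k,\dots,v_p$ to the pair $(v_p,\sigma)$. Then $\sigma=\sum_{l<p}\varepsilon(v_l)$. Both $\sigma$ and $\sigma+\varepsilon(v_p)$ are therefore at most $M$, as (R) requires.

No pair occurs twice in a chain of calls, because a repetition would give a closed walk of zero excess. Only pairs with $|\sigma|\le M$ make calls, and there are finitely many of them. All chains thus have bounded length. Induction with (R) shows that $D_{k,0}$ is small. This is (3) on the interval where the plant and the observer both exist, and again $\beta,\chi$ can be chosen independently of $k$ and $\mathcal I$.

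It remains to exclude an earlier escape of the observer. Every cycle contains a sensor, so the same argument applies with $\mathcal I$ replaced by the empty set. The index $\sigma$ then never increases, and we may start from $(k,M)$. It follows that $|\hat x_k-x_k|+r_{k,M}$ is bounded in terms of the initial error and $\sup_{s\in[0,t]}|a(s)|$. By (4), the observer state is bounded on every compact interval on which the solution of (1) exists. ∎

### D. Proof of Proposition 1

**(i)** The plant and the observer are globally Lipschitz in their states, so solutions exist for all $t\ge0$.

We first show that the lists are sorted. If $\zeta^{q,j}$ is nondecreasing in $j$, then so is $\eta^{q,j}$, because $\phi$ is monotone and the initial values agree. Then $p^{q,j}$ is nondecreasing in $j$, and $\zeta^{q+1,\cdot}$ is the list $p^{q,\cdot}$ with $y$ inserted in order. By induction on $q$, all lists are sorted, and componentwise

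$$
\begin{aligned}
\zeta^{q+1,j}&\le p^{q,j}, & \zeta^{q+1,q+2-j}&\ge p^{q,q+1-j},\\
\zeta^{q+1,j}&\le\max\{p^{q,j-1},y\}, & \zeta^{q+1,q+2-j}&\ge\min\{p^{q,q+2-j},y\}.
\end{aligned}\tag{16}
$$

Put $E:=\limsup_{t\to\infty}|\hat z-z|$, assume for the moment that it is finite, and let $\omega:=\|C\|_*E$. Set $E_i^{q,0}:=0$ and, for $1\le j\le q$,

$$
E_i^{q,j}:=\limsup_{t\to\infty}\max\{\zeta_i^{q,j}-z_i,\ z_i-\zeta_i^{q,q+1-j},\ 0\}.
$$

Since $\phi_l(s)-\phi_l(s')\le\bar d_l(s-s')_+$, the upper limits of $\eta_l^{q,j}-x_l$ and of $x_l-\eta_l^{q,q+1-j}$ are at most $\tau_l\bar d_lE_l^{q,j}$. In the same way, that of $|\hat x_l-x_l|$ is at most $\tau_l\bar d_lE$. By (7), the upper limits of $p_i^{q,j}-z_i$ and of $z_i-p_i^{q,q+1-j}$ are then at most $L\max_lE_l^{q,j}+\omega$. Here and below, $l$ ranges over the parents of $i$ in the graph of $B$. Now (16) gives

$$
\begin{aligned}
E_i^{q+1,j}&\le L\max_lE_l^{q,j}+\omega && \text{if } j\le q,\\
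E_i^{q+1,j}&\le\max\{\delta,\ L\max_lE_l^{q,j-1}+\omega\} && \text{if } i\notin\mathcal I.
\end{aligned}\tag{17}
$$

Let $K_1:=\delta$ and $K_{q+1}:=LK_q+\omega$. We claim that $E_i^{q,j}\le K_q$ whenever every walk with at most $q$ vertices that ends at $i$ visits $\mathcal I$ at most $q-j$ times.

The claim is trivial for $j=0$. For $q=j=1$, the hypothesis says that $i\notin\mathcal I$, and the claim follows. Suppose now that $i$ satisfies the hypothesis for $(q+1,j)$ with $j\ge1$. If $i\in\mathcal I$, then $j\le q$ and the parents of $i$ satisfy it for $(q,j)$, so the first line of (17) applies. If $i\notin\mathcal I$, they satisfy it for $(q,j-1)$, so the second line applies. This proves the claim.

A walk with at most $2M+1$ vertices is a path, and so it visits $\mathcal I$ at most $M$ times. Taking $q=2M+1$ and $j=M+1$, we obtain

$$
E\le K_{2M+1}=L^{2M}\delta+\kappa E,
$$

which is (9).

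To see that $E$ is finite, repeat the argument with suprema over $[0,T]$ in place of upper limits. These are all finite. The number $\delta$ is replaced by the finite number $\sup_{t\ge0}\max_{i\notin\mathcal I}|a_i(t)|$, and a fixed multiple of $|x(0)-\hat x(0)|$ is added to $\omega$. Since $\kappa<1$, the resulting bound on $\sup_{[0,T]}|\hat z-z|$ is independent of $T$.

**(ii)** Label a cycle as $1\to2\to\dots\to g\to1$, where $g\ge2M+1$. Put $z_i^*:=L^{i-1}\delta$ for $i\le2M+1$, $z_i^*:=\delta$ for $2M+1<i\le g$, and $z_i^*:=0$ otherwise.

Take $w=0$, $\tau_i=\bar d_i=1$ and $\phi_i(s)=s$. Let $H_{i+1,i}:=z^*_{i+1}/z_i^*$ along the cycle, with indices modulo $g$, and let all other entries vanish. Then $\|H\|_*\le L$, and $x=z=\pm z^*$ are equilibria.

Let $y_i=z_i^*$ for $i\in\mathbb N_{[2,M+1]}$, $y_i=-z_i^*$ for $i\in\mathbb N_{[M+2,2M+1]}$, and $y_i=0$ otherwise. Each equilibrium produces this output with $M$ attacked sensors and noise at most $\delta$ on the others. The two values of $z_{2M+1}$ differ by $2L^{2M}\delta$, so the asymptotic error is at least $L^{2M}\delta$ for one of them. ∎

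### E. Proof of Proposition 2

Put $\theta_i:=z_i-w_i+c_ix_i$ and $\theta_0:=0$. By (10), $\theta_i-\theta_{i-1}=-b_i\sum_{l\ge i}x_l$. Hence

$$
\theta_i=\theta_{i-1}+b_i\Big(\frac{\theta_{i-1}-\theta_{i-2}}{b_{i-1}}+x_{i-1}\Big),\qquad i\ge2, \tag{18}
$$

$$
\theta_i=\theta_N+\sum_{j>i}b_j\sum_{l\ge j}x_l,\qquad i<N. \tag{19}
$$

Also, $\dot x_i=F_i(x_i,\theta_i,w):=-x_i/\tau_i+\phi_i(\theta_i-c_ix_i+w_i)$. Because $\phi_i$ is nondecreasing and $c_i\ge0$, two solutions of this equation with inputs $\theta_i,\bar\theta_i$ satisfy, almost everywhere,

$$
\tfrac{d}{dt}|x_i-\bar x_i|\le-|x_i-\bar x_i|/\tau_i+\bar d_i|\theta_i-\bar\theta_i|.
$$

Let $\Theta_i$ be the right-hand side of (18), regarded as a linear function of $z_{i-1},x_{i-1},z_{i-2},x_{i-2}$ and $w$. Form a network (1) with the following vertices:

- subsystems $\dot x_i=-x_i/\tau_i+\phi_i(z_i)$ for all $i$;
- subsystems $\dot x_i'=F_i(x_i',\Theta_i,w)$ for $i\ge2$;
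- sensors $z_1=H_1x+w_1$, and $z_i=\Theta_i-c_ix_i'+w_i$ for $i\ge2$;
- subsystems $\dot x_i''=F_i(x_i'',\Theta_i'',w)$ for $i<N$, where $\Theta_i''$ is the right-hand side of (19) with $\theta_N=z_N-w_N+c_Nx_N$ and with $x_l''$ in place of $x_l$ for $l<N$.

This network has fewer than $3N$ scalar subsystems and satisfies Assumption 1 with linear gains. Every solution of the feeder gives a solution of the network with $x_i'=x_i''=x_i$ and the same outputs.

Every cycle passes through $z_1$, whose parents are subsystems. Let $\mathcal T$ consist of $x_N$ and all the $x_i''$. A lasso ending in $\mathcal T$ contains $z_1$. Traced back from its end, it meets the sensor $z_N$ first, and the index of each further sensor is smaller by one or two until $z_1$ is reached. It therefore contains at least $1+\lceil(N-1)/2\rceil\ge2M+1$ sensors.

Theorem 1(iii) now gives the observer and its order. The voltage bound follows from $\hat v_i^2-v_i^2=H_i(x-\hat x)$. ∎
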